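# Global equivalence of the misclassification error and χ² distances between clusterings: the exact constant

Claude

*Autonomous unpublished manuscript*

**Abstract** Meilă (2012) bounded the misclassification error distance $d_{ME}$ between two nearby clusterings in terms of their χ² distance, and conjectured that such a bound holds globally. We prove a global bound and find its best constant for every choice of cluster sizes. Let $p_1\ge p_2\ge p_3$ be the three largest cluster proportions of $X$. Then every clustering $Y$ with at least as many clusters as $X$ satisfies

$$d_{ME}(X,Y)\le \max\{p_1,\ p_1/2+p_3,\ p_2+p_3/2\}\; d^2_{\chi^2}(X,Y),$$

and equality is attained for all cluster proportions of $X$. The clusterings need not be close or balanced. As a consequence, we characterize the clusterings for which the constant of the local theorem remains valid globally.

**Keywords** Clustering · Comparing partitions · χ² distance · Misclassification error · Matching

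## 1 Introduction and motivation

### 1.1 Why a global bound?

The misclassification error is easy to interpret: it is the fraction of points that must be relabeled to turn one clustering into another. Spectral and semidefinite methods, however, naturally control the χ² distance, which is a Euclidean distance between projection matrices. A guarantee obtained by these methods must be converted before it says how many points are misplaced.

Theorem 9 of Meilă (2012) is such a conversion. Let $X$ and $Y$ both have $K$ clusters, and let $p_{min},p_{max}$ be the extreme cluster proportions of $X$. The theorem states that

$$d_{ME}\le p_{max}\,d^2_{\chi^2}\qquad\text{whenever}\qquad d^2_{\chi^2}\le p_{min}/p_{max}. \tag{1.1}$$

The hypothesis is restrictive. While $d^2_{\chi^2}$ ranges over $[0,K-1]$, the bound never applies beyond $1$, and one small cluster shrinks its range almost to zero. The optimality intervals of Meilă (2018) and Meilă and Zhang (2021) use (1.1) and inherit this restriction. In the last section of her 2012 paper, Meilă expects a global version, with a constant at or near $K$ in the role of $1/p_{max}$.

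### 1.2 Earlier global bounds

Two kinds of global bound are known to us. First, if *both* clusterings have $K$ equal clusters, their rescaled contingency table is doubly stochastic. Marcus and Ree (1959) showed that the sum of squared entries of such a matrix is at most its largest diagonal sum. This gives $d_{ME}\le d^2_{\chi^2}/K$.

Second, let $B_X,B_Y$ be the orthogonal projections onto the spans of the cluster indicator vectors. Even et al. (2024, Lemma 9) bound the misclassification error by the entrywise $\ell_1$ norm of $B_X-B_XB_Y$; see also Giraud and Verzelen (2018) and Even (2026). For two $K$-clusterings of $n$ points this norm is at most $2np_{max}d^2_{\chi^2}$, so a global comparison follows. Its constant deteriorates as the ratio $p_{max}/p_{min}$ grows.

### 1.3 A summary of the results

Let $X$ have $K$ clusters and $Y$ have $K'$. In the table, $C$ is the constant displayed in the abstract, and $H(u)$ is the total proportion of the $u$ largest clusters of $X$, interpolated linearly.

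| Section | Relation | Global? | Tightness |
|---|---|---|---|
| 3 (Theorem 5) | $d_{ME}\le C\,d^2_{\chi^2}$ for $K\le K'$ | yes | attained for all cluster proportions |
| 3 (Corollary 7) | $d_{ME}\le p_{max}d^2_{\chi^2}$ for $K=K'$ | iff $C=p_{max}$ | otherwise $C$ is the best constant |
| 4 (Theorem 13) | $d_{ME}\le H(2d^2_{\chi^2})$ for any $K,K'$ | yes | within a factor 2 when $2d^2_{\chi^2}\in\{1,\dots,K\}$ |

Theorem 5 is the main result. Section 2 sets up the notation, and Sect. 5 discusses consequences and remaining questions.

## 2 Definitions and representation

**Representing a pair of clusterings as a table** For $x\in[K]$ and $y\in[K']$, let $p_{xy}$ be the proportion of points lying in cluster $x$ of $X$ and cluster $y$ of $Y$. The row sums $p_x$ and column sums $q_y$ are positive. We order the rows so that $p_1\ge p_2\ge\cdots$, and put $p_x=0$ for $x>K$. The entries may be any nonnegative reals with sum 1, so weighted points and pairs of finite-valued random variables are included.

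**Definition 1** A *matching* is a set of cells, no two in the same row or column. Its *error* is the total mass of the cells outside it. The distance $d_{ME}$ is the smallest error of a matching.

**Definition 2** The χ² distance (Hubert and Arabie 1985; Bach and Jordan 2006) is given by

$$d^2_{\chi^2}=\frac{K+K'}{2}-\chi^2,\qquad \chi^2=\sum_{x,y}\frac{p_{xy}^2}{p_xq_y}.$$

Equivalently, $d^2_{\chi^2}=\frac12\|B_X-B_Y\|_F^2$.

**Assigning columns to rows** Call $a_{xy}=p_{xy}/p_x$ the *share* of row $x$ in column $y$, and let $b_y=\max_x a_{xy}$. For each column choose a row $o(y)$ attaining this maximum, its *owner*. Let $m_x$ be the number of columns owned by $x$. Row $x$ is an *orphan* if $m_x=0$. It is *single*, *double* or *triple* if $m_x=1,2$ or $3$.

Each non-orphan chooses as its *home* an owned column in which its share is largest. Its other owned columns are *spare*. Let $j$ be the number of orphans and $s$ the number of spare columns, so that

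$$s-j=K'-K.$$

The *leak* of a non-orphan $x$ is $\ell_x=1-\sum_{y:\,o(y)=x}b_y$. Thus $a_{xy}\le\ell_x$ if $x$ does not own $y$. Sums involving $\ell_x$ always run over non-orphans, and $\Lambda=\sum_x\ell_x$.

The *gap* of row $x$ in column $y$ is $b_y-a_{xy}\ge0$. The *surplus* of a column is its average gap:

$$R_y=\sum_x\frac{p_{xy}}{q_y}(b_y-a_{xy}),\qquad R=\sum_yR_y.$$

**Lemma 3** $\ d^2_{\chi^2}=\dfrac{j+s}{2}+\Lambda+R$.

*Proof* Column $y$ contributes $\sum_x(p_{xy}/q_y)a_{xy}=b_y-R_y$ to $\chi^2$, and $\sum_yb_y=K-j-\Lambda$. Hence $d^2_{\chi^2}=(K'-K)/2+j+\Lambda+R$. □

**The home matching** Match every non-orphan to its home, and let $L$ be the error of this matching. Put $w_x=1$ for an orphan and $w_x=1-1/m_x$ otherwise, and let $Z=\sum_{y\text{ spare}}p_{o(y)}b_y$. The share of $x$ in its home is at least $(1-\ell_x)/m_x$. Therefore

$$L=\sum_{x\text{ orphan}}p_x+Z+\sum_xp_x\ell_x\ \le\ \sum_xp_xw_x+\sum_x\frac{p_x\ell_x}{m_x}. \tag{2.1}$$

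Since $1-1/m\le(m-1)/2$ for integers $m\ge1$, we also have

$$\sum_xw_x\le j+s/2. \tag{2.2}$$

Let $g=L-d_{ME}\ge0$ be the *gain* of an optimal matching over the home matching. The *price* $v_y$ is the cost of vacating column $y$. For a spare column, $v_y=0$. For a home, $v_y=p_{o(y)}(b_y-b')$, where $b'$ is the largest share of the owner in one of its spare columns, or $0$ if it has none.

**Lemma 4** *Let $i$ be an orphan and $y$ a column.*

1. *$p_{iy}\le g+v_y$.*
2. *Let $U$ be a set of rows containing $i$ and $o(y)$. If every row outside $U$ has gap at least $R_y$ in column $y$, then*
$$R_y\ge\frac{p_{iy}(b_y-a_{iy})}{\sum_{x\in U}p_{xy}}.$$

*Proof* (1) Match $i$ to $y$. If $y$ was a home, move its owner to its best spare column, when there is one. The new error is $L-p_{iy}+v_y$, and it is at least $d_{ME}$.

(2) In the identity $\sum_xp_{xy}(b_y-a_{xy}-R_y)=0$, the terms outside $U$ are nonnegative. So $R_y\sum_{U}p_{xy}\ge\sum_{U}p_{xy}(b_y-a_{xy})\ge p_{iy}(b_y-a_{iy})$. □

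## 3 $d_{\chi^2}$ bounds $d_{ME}$ at every distance

We state the theorem and exhibit the extremal tables first. An outline of the argument and a series of lemmas follow, and the proof of the theorem ends the section.

**Theorem 5** *Let $K\le K'$ and*

$$C=\max\Big\{p_1,\ \frac{p_1}{2}+p_3,\ p_2+\frac{p_3}{2}\Big\}.$$

*Then*

$$d_{ME}\le C\,d^2_{\chi^2}. \tag{3.1}$$

*For every vector of row sums, equality holds for some table with $K\le K'$ and $d_{\chi^2}>0$.*

**Example 6** Obtain $Y$ from $X$ in one of the following ways, leaving the other clusters unchanged. The last two require $K\ge3$.

| Construction of $Y$ | $K'$ | $d^2_{\chi^2}$ | $d_{ME}$ |
|---|---|---|---|
| split cluster 1 in halves | $K+1$ | $1/2$ | $p_1/2$ |
| split cluster 1 in halves, merge clusters 2 and 3 | $K$ | $1$ | $p_1/2+p_3$ |
| split cluster 3 in halves, merge clusters 1 and 2 | $K$ | $1$ | $p_2+p_3/2$ |

Each table is a direct sum of blocks with one row or one column. Such a block contributes 1 to $\chi^2$, and an optimal matching takes its largest cell. The three ratios $d_{ME}/d^2_{\chi^2}$ are the three terms of $C$; for $K\le2$ we have $C=p_1$. The examples are realized by unweighted points whenever the split cluster has even size.

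**Corollary 7** *Fix the row sums. The inequality $d_{ME}\le p_{max}d^2_{\chi^2}$ holds for all tables with $K'=K$ if and only if*

$$2p_3\le p_1\quad\text{and}\quad 2p_2+p_3\le2p_1.$$

*Otherwise the best constant for $K'=K$ is $C$. In all cases $C\le\frac32p_{max}$.*

This follows from Theorem 5 and the last two rows of Example 6.

For $K\ge3$ equal clusters, the optimal global inequality is thus $d^2_{\chi^2}\ge\frac23K\,d_{ME}$. In this case Example 6 has $d^2_{\chi^2}=1=p_{min}/p_{max}$ and $d_{ME}=3/(2K)$, so the endpoint $d^2_{\chi^2}=1$ must be excluded from (1.1). The rest of (1.1) is unaffected. If $K=K'$ and $d^2_{\chi^2}<1$, Lemma 3 forces $j=s=0$, and (2.1) gives $L\le p_1\Lambda\le p_1d^2_{\chi^2}$.

**Geometric ideas** By Lemma 3, $d^2_{\chi^2}$ consists of a discrete part, which counts merged and split clusters, and the continuous parts $\Lambda$ and $R$. The home matching proves (3.1) unless a large row is an orphan. The mass of that row must then lie in columns owned by other rows. Where its share is close to the owner's, giving it the column tends to improve the matching. Where its share is much smaller, it creates surplus. We show that these two effects together always suffice.

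Starting from a many-to-one assignment of clusters and repairing it is a familiar device; see, e.g., Macgregor and Sun (2022). The exact constant comes from balancing the repair against the surplus.

**Proof outline** The definition of $C$ says that

$$p_1\le C,\qquad p_1+2p_3\le2C,\qquad 2p_2+p_3\le2C. \tag{3.2}$$

In particular,

$$p_3\le\tfrac23C,\qquad p_1+p_3\le\tfrac32C,\qquad C-p_3\ge\tfrac12p_1. \tag{3.3}$$

Define the *deficit* $t$ of the home matching, and a companion quantity $\delta$, by

$$t=L-C\Big(\frac{j+s}2+\Lambda\Big),\qquad \delta=\sum_xp_xw_x-C\,\frac{j+s}2.$$

From (2.1),

$$t=\sum_{x\text{ orphan}}p_x+Z-C\,\frac{j+s}2-\sum_x(C-p_x)\ell_x, \tag{3.4}$$

$$t\le\delta-\sum_x\Big(C-\frac{p_x}{m_x}\Big)\ell_x\le\delta. \tag{3.5}$$

By Lemma 3, inequality (3.1) is equivalent to $t\le g+CR$. **For the rest of this section we consider a counterexample**, that is, a table with $j\le s$ and

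$$t>g+CR. \tag{3.6}$$

In particular $\delta\ge t>0$. Lemmas 8 and 9 show that such a table has exactly one orphan and one spare column. Lemmas 10–12 analyze that case.

**Lemma 8** $\ 1\le j\le s\le2$.

*Proof* If $j=0$, then (2.2) gives $\sum p_xw_x\le p_1s/2$, so $\delta\le0$. Hence $j\ge1$. Since $0\le w_x\le1$,

$$\sum_xp_xw_x\le(p_1-p_3)w_1+(p_2-p_3)w_2+\Big(j+\frac s2\Big)p_3, \tag{3.7}$$

and therefore

$$\delta\le\Delta(j,s):=p_1+p_2+\Big(j+\frac s2-2\Big)p_3-C\,\frac{j+s}2.$$

By (3.2),

$$\Delta(1,3)=p_1+\Big(p_2+\frac{p_3}2\Big)-2C\le0,\qquad \Delta(3,3)=(p_1+2p_3)+\Big(p_2+\frac{p_3}2\Big)-3C\le0.$$

Their average is $\Delta(2,3)$. Increasing $s$ by one changes $\Delta$ by $(p_3-C)/2\le0$. Increasing both $j$ and $s$ by one changes it by $\frac32p_3-C\le0$. So $\delta\le0$ whenever $1\le j\le s$ and $s\ge3$. □

Next we exclude two spare columns, by showing that each column covers its own share of the deficit.

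**Lemma 9** $\ j=s=1$.

*Proof* Suppose $s=2$. Then there are either two double rows or one triple row, and the other non-orphans are single. Let $i$ be the orphan of smallest index. Let $P$ be the mass of the other orphan if $j=2$, and $P=0$ if $j=1$.

*Step 1: the two largest rows.* If row 1 or row 2 were single, (3.7), (3.2) and (3.3) would give $\sum p_xw_x\le p_1+jp_3\le C(j+2)/2$, so that $\delta\le0$. Thus every single row has mass at most $p_3$. It follows that $C-p_x/m_x\ge p_1/2$ for every non-orphan, and (3.5) yields

$$2t\le2\delta-p_1\Lambda. \tag{3.8}$$

If $j=2$ and row 1 is double or triple, then $\sum p_xw_x$ is at most, respectively,

$$\Big(p_2+\frac{p_3}2\Big)+\Big(\frac{p_1}2+p_3\Big)\qquad\text{or}\qquad\Big(p_2+\frac{p_3}2\Big)+\frac{p_1+p_3}2+\frac{p_1}6.$$

Both are at most $2C$, again giving $\delta\le0$. So $j=2$ implies $i=1$. By (3.2), for either value of $j$, every non-orphan $k$ satisfies

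$$2p_k+P\le2C,\qquad p_k+2P\le jC. \tag{3.9}$$

*Step 2: bounds on the deficit.* Let $k$ be any double or triple row, and let $\beta\le1/m_k$ be its smallest share in a column it owns. If $k,k'$ are the two double rows, then $2Z\le p_{k'}+2p_k\beta$. If $k$ is triple, its middle share is at most $(1-\beta)/2$, so $2Z\le p_k+p_k\beta$.

By (3.4), $2t\le2p_i+2P+2Z-(j+2)C$. Substituting the bound on $2Z$ gives $2t\le\tau(\beta)$, where $\tau$ is affine and $\tau(1/m_k)=2\delta$. By (3.9),

$$\tau(0)\le2p_i-2C\le p_i-C.$$

If $k$ is triple, then $2\delta=\tau(0)+p_k/3\le p_i-\frac23C$. If there are two double rows, then

$$p_i+2P+p_k+p_{k'}\le p_1+jp_2+jp_3\le p_1+p_3+jC,$$

and so $2\delta\le p_i+p_1+p_3-2C$. In both cases (3.2) and (3.3) give

$$2\delta\le p_i-p_3\qquad\text{and}\qquad2\delta\le p_i-C(1-1/m_k). \tag{3.10}$$

Interpolating between $0$ and $1/m_k$, we obtain

$$2t\le\tau(\beta)\le p_i-C(1-\beta). \tag{3.11}$$

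Also, (3.10) gives $2\delta\le p_i-C/2\le p_1/2$. Hence $t\le C/4$. It follows from (3.8) that $\Lambda<1/2$, and from (3.6) that $R<1/4$.

*Step 3: the gap of row $i$.* We claim that $p_ib_y-v_y\ge2t$ for every column $y$. If the owner is single, then by (3.10) and (3.8),

$$p_ib_y-v_y\ge(p_i-p_3)(1-\Lambda)\ge2\delta-p_1\Lambda\ge2t.$$

If the owner is double or triple, with $\beta$ as in Step 2, then $v_y\le C(b_y-\beta)$ and $p_ib_y\ge p_i-C(1-b_y)$. The claim follows from (3.11). Lemma 4(1) now gives

$$p_i(b_y-a_{iy})\ge2t-g>0\qquad\text{for all }y. \tag{3.12}$$

*Step 4: the surplus.* We have $p_{iy}\le g+v_y\le g+p_{o(y)}b_y$. So the owner and the orphans together have mass at most

$$g+(2p_{o(y)}+P)b_y\le g+2Cb_y$$

in column $y$. The shares of the remaining rows in this column sum to at most $\Lambda<1/2$.

If $b_y\le3/4$, it follows that $q_y\le g+2C$, and we take $U$ to be the set of all rows. If $b_y>3/4$, the remaining rows have gap greater than $1/4>R_y$, and we take $U$ to consist of the owner and the orphans. In both cases Lemma 4(2) and (3.12) give

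$$R_y\ge a_{iy}\,\frac{2t-g}{2C+g}.$$

Summing over $y$,

$$CR\ge\frac{C(2t-g)}{2C+g}=t-g+\frac{g(C-t+g)}{2C+g}\ge t-g,$$

which contradicts (3.6). □

We are left with one orphan $i$ and one double row $k$, all other rows being single. Our inequalities are homogeneous in the masses, so we rescale the table to have $p_i=1$. Shares, leaks and surpluses do not change, and now $C\ge p_1\ge1$.

Write $a_y=a_{iy}=p_{iy}$. Let $r$ be the largest mass of a single row, with $r=0$ if there is none. Let $\beta\le\beta'$ be the shares of row $k$ in its spare column and its home. Put

$$\eta=p_k(\beta'-\beta),\qquad\zeta=1-r-\delta.$$

The two columns of $k$ have prices $0$ and $\eta$, and $\delta=1+p_k/2-C$.

**Lemma 10** *We have $r<1$, $\ \zeta\ge0$, $\ \delta\le(2-r)/4$ and $\delta\le\frac13+\zeta$. Moreover,*

$$t+\frac\eta2\ \le\ \delta-\delta\ell_k-(1-r)\sum_{x\text{ single}}\ell_x\ \le\ \delta(1-\Lambda). \tag{3.13}$$

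*Proof* Every single row $x$ satisfies $p_k/2+\min(p_i,p_x)\le C$. This follows from the second inequality of (3.2) if $k\le2$, and from the third if $k\ge3$. Since $\delta>0$, the minimum is not $p_i$. Thus $r<1$ and $p_k/2+r\le C$, which says that $\zeta\ge0$. Both facts are trivial if there is no single row.

Next, $2C\ge p_1+p_2+p_3/2\ge1+p_k+r/2$, so $\delta\le(2-r)/4$. This implies $\zeta\ge3\delta-1$, and hence $\delta\le\frac13+\zeta$.

Finally, (3.4) reads

$$t=1-C+p_k\beta-(C-p_k)\ell_k-\sum_{x\text{ single}}(C-p_x)\ell_x. \tag{3.14}$$

Substitute $p_k\beta=p_k(1-\ell_k)/2-\eta/2$. Then (3.13) follows from $C-p_k/2=1-\delta\ge\delta$ and $C-p_x\ge1-r\ge\delta$. □

To compare the columns, define the *shortfall* $\psi_y=a_y/2-CR_y$. Always $\psi_y\le a_y/2$. Since $\sum_ya_y=1$, assumption (3.6) becomes

$$\sum_y\psi_y>\frac12+g-t. \tag{3.15}$$

**Lemma 11** *The columns $y$ owned by single rows have the following properties.*

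1. *If $a_y\le rb_y$, then $\psi_y\le\frac12-\delta$.*
2. *If $a_y>rb_y$, then $CR_y\ge(b_y-a_y)/2$ and $\psi_y\le g+(r-\frac12)b_y$.*
3. *At most one of them has $\psi_y>0$.*

*Proof* Write $a=a_y$ and $b=b_y$. A row $x\notin\{i,o(y)\}$ has gap at least $1-\ell_{o(y)}-\ell_x\ge1-\Lambda$. By (3.13) and (3.6), $1-\Lambda\ge t>R_y$. So Lemma 4(2) with $U=\{i,o(y)\}$ gives

$$CR_y\ge R_y\ge\frac{a(b-a)}{a+rb}. \tag{3.16}$$

(1) Here $(b-a)/(a+rb)\ge(1-r)/(2r)$ and $a\le r$. Hence $\psi_y\le a(2r-1)/(2r)\le\max(0,r-\frac12)$. This is at most $\frac12-\delta$, because $\delta\le\min(\frac12,1-r)$.

(2) Here $a/(a+rb)>\frac12$, which gives the first claim. Thus $\psi_y\le a-b/2$, and $a\le g+rb$ by Lemma 4(1).

(3) If $\psi_y>0$, then (3.16) gives $2(b-a)<a+rb$, that is, $a>(2-r)b/3$. Hence

$$\frac a{a+rb}\ge\frac{2-r}{2+2r}\ge\frac{2-r}4\ge\delta,$$

and $R_y\ge\delta(b-a)$. Two such columns $y,y'$ would give $R\ge\delta(b_y+b_{y'}-1)\ge\delta(1-\Lambda)\ge t$, contradicting (3.6). □

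The last lemma says that a column of $k$ can fall short only if it holds a substantial part of the orphan.

**Lemma 12** *If $y$ is owned by $k$ and $\psi_y>0$, then*

$$2a_y\ge t+\frac{v_y}2-\zeta+\frac83\psi_y.$$

*Proof* Write $a=a_y$ and $b=b_y$, and put

$$\sigma=\sum_{x\text{ single}}(C-p_x)a_{xy},\qquad B=b-\tfrac32\sigma.$$

We first show that

$$q_y/C\le a+b+\tfrac32\sigma. \tag{3.17}$$

The orphan contributes $a/C\le a$ to the left side. A single row $x\ge3$ has $p_x/C\le\frac23\le\frac32(C-p_x)$ by (3.3). Row 1 is not single, since $r<1$. If row 2 is not single either, then $p_kb/C\le b$ completes the proof of (3.17).

If row 2 is single, then $i=1$ and $k\ge3$, and it suffices to check that

$$\frac{p_kb+p_2a_{2y}}C\le b+\frac32(C-p_2)a_{2y}.$$

Both sides are affine in $a_{2y}\in[0,b]$, and the inequality is clear at $0$. It holds at $b$ because $p_k\le p_3\le2(C-p_2)$, so that $(p_k+p_2)/C\le1+(C-p_2)/C$, and $C\ge1$. This proves (3.17).

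Since $\psi_y>0$, we have $a>0$ and $\theta:=CR_y/a<\frac12$. From $R_y\ge a(b-a)/q_y$ and (3.17), we get $b-a\le\theta(a+b+\frac32\sigma)$. Therefore

$$(1-\theta)B\le(1-\theta)b-\tfrac32\theta\sigma\le(1+\theta)a.$$

As $(1+\theta)/(1-\theta)\le1+4\theta$ on $[0,\frac12]$, it follows that

$$B\le a+4CR_y=3a-4\psi_y. \tag{3.18}$$

For a lower bound on $B$, let $u=\beta$ if $y$ is the spare column and $u=(\beta+\beta')/2$ if it is the home. Then $u\le\min(b,\frac12)$ and $p_k\beta+v_y/2=p_ku$. Using (3.14), then $1-C\le2u(1-C)$, and then $\delta\le\frac13+\zeta$, we find

$$t+\frac{v_y}2\le1-C+p_ku-\sigma\le2u\delta-\sigma\le\frac23b+\zeta-\sigma=\frac23B+\zeta.$$

Combining this with (3.18) proves the lemma. □

*Proof of Theorem 5* Example 6 proves the statement about equality. It remains to reach a contradiction when $j=s=1$. Let $y'$ and $y''$ be the two columns of $k$. Write $a',v',\psi'$ and $a'',v'',\psi''$ for their values of $a_y,v_y,\psi_y$, so that $v'+v''=\eta$.

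*Case 1: no column owned by a single row has both $\psi_y>0$ and $a_y>rb_y$.* By Lemma 11(1) and (3), the columns of the single rows have total shortfall at most $\frac12-\delta$. By Lemma 4(1),

$$\psi'+\psi''\le\frac{a'+a''}2\le g+\frac\eta2.$$

With (3.13), this gives $\sum_y\psi_y\le\frac12-\delta+g+\eta/2\le\frac12+g-t$, contradicting (3.15).

*Case 2: there is such a column $y$.* Let $\ell=1-b_y$ be the leak of its owner. By Lemma 11(3), the other columns of single rows have nonpositive shortfall. Hence (3.15) and Lemma 11(2) give

$$\psi'+\psi''>\frac12-t-\Big(r-\frac12\Big)(1-\ell).$$

By (3.13), $t\le\delta-\eta/2-(1-r)\ell$. Therefore

$$\psi'+\psi''>\zeta+\frac\eta2+\frac\ell2\ge0. \tag{3.19}$$

Name the two columns so that $\psi'>0$. Lemma 4(1), Lemma 11(2) and the definition of $\psi'$ give

$$g\ge a'-v',\qquad CR_y\ge\frac{b_y-a_y}2\ge\frac{a'+a''-\ell}2,\qquad CR_{y'}=\frac{a'}2-\psi'.$$

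We add these relations, use $a''/2\ge\psi''$, and apply Lemma 12 to $y'$:

$$\begin{aligned}g+CR&\ge2a'-\psi'+\psi''-v'-\frac\ell2\\&\ge t+\frac23\psi'+\Big(\psi'+\psi''-\zeta-\frac{v'}2-\frac\ell2\Big)>t.\end{aligned}$$

The last step uses (3.19) and $v'\le\eta$. This contradicts (3.6), so no counterexample exists. □

## 4 The relation for arbitrary numbers of clusters

When $K'<K$, Theorem 5 applies with $X$ and $Y$ exchanged, but its constant then depends on $Y$. The home matching alone gives a bound in terms of $X$. For $u\ge0$ let

$$H(u)=\sum_{x\le\lfloor u\rfloor}p_x+(u-\lfloor u\rfloor)\,p_{\lfloor u\rfloor+1}.$$

**Theorem 13** *For any $K$ and $K'$,*

$$d_{ME}\le H(2d^2_{\chi^2})\le2p_{max}d^2_{\chi^2}.$$

*If $K\le K'$, then also $d_{ME}\le H(\frac32d^2_{\chi^2})$.*

**Example 14** If $p_1=p_2$, merging clusters 1 and 2 gives $d^2_{\chi^2}=\frac12$ and $d_{ME}=p_1$, so the first bound is attained. For any $X$ and $u\in[K]$, splitting each of the $u$ largest clusters in halves gives $d^2_{\chi^2}=u/2$ and $d_{ME}=\frac12H(2d^2_{\chi^2})$.

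*Proof of Theorem 13* Let $e_x\in[0,1]$ be the fraction of row $x$ outside the home matching. The rows are sorted by mass, so $L=\sum p_xe_x\le H(\sum e_x)$. As in (2.1) and (2.2), $\sum e_x\le j+s/2+\Lambda$. By Lemma 3 this is at most $2d^2_{\chi^2}$. If $j\le s$, then $j+s/2\le\frac34(j+s)$, and the sum is at most $\frac32d^2_{\chi^2}$. □

## 5 Concluding remarks

Among all clusterings $Y$ with at least as many clusters as $X$, the ratio $d_{ME}/d^2_{\chi^2}$ is maximized by one split and at most one merge, involving only the three largest clusters of $X$. The remaining clusters affect neither the constant nor the range of validity.

In the opposite direction, Meilă (2012, Theorem 19) proved that $d^2_{\chi^2}\le2d_{ME}/p_{min}$ whenever $K=K'$. Her local equivalence therefore becomes a global one: for all $X,Y$ with the same number of clusters,

$$\frac{p_{min}}2\,d^2_{\chi^2}\le d_{ME}\le C\,d^2_{\chi^2}.$$

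Since $C$ depends on $X$ alone, the bound can be used when $Y$ is unknown. For example, Meilă and Zhang (2021) compute a number $\kappa$ such that every $K$-clustering with loss at most that of $X$ has $\chi^2\ge\kappa$. They obtain a guarantee on $d_{ME}$ only if $(K-\kappa)p_{max}\le p_{min}$. Theorem 5 gives $d_{ME}\le C(K-\kappa)$ for every $\kappa$.

Two questions are not settled here. The first is the best constant in terms of $X$ when $K'<K$, where Theorem 13 is shown to be exact only for $p_1=p_2$. The second arises when $Y$ must have exactly $K\ge2$ clusters and $p_1$ strictly exceeds the other two terms of $C$. The extremal table of Example 6 is then unavailable. Moving mass $(p_1+p_2)/2$ from cluster 1 to cluster 2 shows that the best constant in this restricted class lies between $p_1/2+p_1p_2/(p_1+p_2)$ and $p_1$.
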